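# Generating Random Networks with Any Given Degree Sequence in Polylogarithmic Time on Quasi-Polynomially Many Processors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniformly random simple graph with prescribed degrees is the standard null model of network analysis. Fast parallel generators exist when the degrees are prescribed only in expectation. We show that exact degrees also admit polylogarithmic parallel time, with no condition on the sequence. For every graphical sequence on $n$ nodes, our algorithm returns a realization within total variation distance $\varepsilon$ of uniform, in expected time $\log^{O(1)}(n/\varepsilon)$ on $\exp(\log^{O(1)}(n/\varepsilon))$ processors. A variant is exactly uniform, takes expected time $\log^{O(1)}n$, and uses quasi-polynomially many processors with high probability. The results also hold for bipartite graphs. They rest on a partitioning theorem: when the nodes are split in order of degree, the interaction between the parts has a summary of polylogarithmic length, up to a small error.

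## I. Introduction

To decide whether a feature of a network is significant, one compares the network with random networks that have the same degrees. The Chung–Lu model [1] matches the degrees in expectation. Alam and Khan [2] generate it on $P$ processors in time $O((m+n)/P+P)$ with high probability, where $m$ is the number of edges. They sort the nodes by weight and cut them into consecutive parts, which can be processed separately because the edges are independent. In the *uniform model*, the degrees are matched exactly and all simple realizations are equally likely. The parts then depend on each other through $n$ constraints.

Sequential generation in the uniform model is now well understood. Polynomial time was obtained for P-stable sequences by Jerrum and Sinclair [3], and is known for all bipartite sequences [4]. Arman, Gao and Wormald [5] obtain exact uniformity in linear expected time when the maximum degree satisfies $\Delta^4=O(m)$, and for some power laws. Fu, Qin and Wang [6] proved rapid mixing of the switch chain for all bipartite sequences. A recent preprint [7] gives the mixing bound $2n^8$, and an exact sampler with polynomial expected time, for all graphical sequences. Robertson [8] proves mixing in $O(\Delta^2m\log m)$ steps when $m\ge C\Delta^8$.

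Much less is known in parallel. A single realization can be built in logarithmic time [9]. Bhuiyan, Khan and Marathe [10] parallelize a non-uniform sampler that still places one edge at a time. Switches can be executed in parallel batches [11], but no polylogarithmic bound on the number of batches is known for general sequences. Even a fast parallel counter does not settle the question, since the general reduction from sampling to counting takes polynomially many rounds [12].

We prove the following for **every** graphical sequence, and for every realizable bipartite sequence.

- A realization within total variation distance $\varepsilon$ of uniform can be generated in expected time $\log^{O(1)}(n/\varepsilon)$ on $\exp(\log^{O(1)}(n/\varepsilon))$ processors (Theorem 4). A deterministic subroutine counts the realizations within a factor $1+\varepsilon$ with the same resources (Theorem 3).
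- An exactly uniform realization can be generated in expected time $\log^{O(1)}n$. For every $\varepsilon$, the processor bound above holds with probability at least $1-\varepsilon$ (Theorem 5).

We know of no earlier sampler for all sequences with polylogarithmic time and quasi-polynomially many processors. We do not obtain polynomially many processors, and our exponents are large. The results concern parallel complexity and do not give a practical generator.

The proof has two parts. First, among nodes of similar degree, the number of realizations depends almost only on a few power sums of the degrees. Second, the nodes that interact across a cut of the sorted order form only polylogarithmically many such groups. We borrow the trades of the Curveball chain [13], zero-free regions from [14], [15], the support reduction of Eisenbrand and Shmonin [16], and Barvinok's truncation of a logarithm [17]. Moment matching was used for sums of independent indicators in [18]. No mixing theorem is needed.

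Section II fixes notation, and Section III proves the moment-matching property. Section IV gives the parallel algorithm, and Section V makes it exact. Section VI concludes. Three technical lemmas are proved in the Appendix.

## II. Preliminaries and Notations

Graphs are simple and labeled. For an integer vector $d$ indexed by a node set $V$, let $\mathcal G(d)$ be the set of graphs with degrees $d$, and let $N(d)=|\mathcal G(d)|$. We write $\Pr_d$ and $\mathbb E_d$ for the uniform distribution on $\mathcal G(d)$, and $e_v$ for a unit vector. The notation $a=e^{\pm\alpha}b$ means $e^{-\alpha}b\le a\le e^{\alpha}b$. The $j$-th *power sum* of a vector $r$ is $\sum_i r_i^j$.

The machine is a CREW PRAM with fair random bits. Draws with rational probabilities are made exactly, by rejection. The slowest of $M$ simultaneous draws needs $O(\log(2M))$ attempts in expectation.

Let $n\ge2$ be the size of the original input, and let $0<\varepsilon\le1/2$. Every instance below has at most $n$ nodes. We fix
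$$\lambda=\lceil C_0\ln(n/\varepsilon)\rceil,\quad \xi=e^{-\lambda},\quad k=\lambda^3,\quad \eta=k^{-27},\quad h=k^{28},\quad Q=k^{29},$$
where $C_0$ is a sufficiently large absolute constant. Thus $\lambda$ exceeds any constant we need, and each fixed polynomial in $n,k,1/\varepsilon$ that occurs below is at most $e^{\lambda/10}$.

## III. The Uniform Model and Moment-Preserving Moves

For distinct nodes $u,v$, let $L_{uv}$ count the other nodes adjacent to exactly one of them. A *trade* reassigns these nodes to $u$ and $v$ in any way. Trades partition all graphs into *trade classes*. Within a class, $L_{uv}$, the sum $\deg u+\deg v$, and all other degrees are constant. A class with $L_{uv}=L$ contains
$$\binom{L}{(L+\delta)/2}\tag{1}$$
graphs with $\deg u-\deg v=\delta$. This gives three facts.

**Monotonicity.** If $d_u>d_v$, then $N(d-e_u+e_v)\ge N(d)$.

**Ratio formula.** If $N(d)>0$ and $\delta=d_u-d_v\ge0$, then
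$$\theta_d(u,v):=\frac{N(d+e_u-e_v)}{N(d)}=1-\mathbb E_d\left[\frac{2(\delta+1)}{L_{uv}+\delta+2}\right].\tag{2}$$
The fraction inside the expectation is at most 1.

**Transfer.** If $\deg u>\deg v$ in a graph, some edge $uw$ can be replaced by $vw$. This changes every $L_{xy}$ by at most 2. For given $u,v$, each graph arises in this way from at most $n$ graphs.

Now let $d_u\ge d_v$. A *move anchored at* $(u,v)$ changes the entries of $d$ on a set $T\subseteq V\setminus\{u,v\}$ with $|T|\le k-2$. The old and new entries on $T$ must lie in $[d_v,d_u]$ and have the same first $\lambda$ power sums. The inverse of a move is a move.

The next theorem shows that a single ratio certifies that a move is harmless, and that such certificates survive the move.

**Theorem 1.** *Let $N(d)>0$ and $\theta_d(u,v)\ge1-4\eta$. Let $d'$ arise from $d$ by a move on $T$ anchored at $(u,v)$. Then $N(d')=e^{\pm3\xi}N(d)$. Moreover, $\theta_{d'}(x,y)\ge\theta_d(x,y)-5\xi$ for all distinct $x,y\notin T$ with $d_x\ge d_y$.*

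*Proof.* Put $\delta=d_u-d_v$ and $t=(\delta+1)/(10^5\eta)$, so that $t/2\ge(\delta+2)k^{26}$. When $L_{uv}<4000t$, the fraction in (2) is at least $40\eta$. Hence $\Pr_d(L_{uv}\ge4000t)\ge9/10$, and Lemma 6 gives
$$\Pr\nolimits_d(L_{uv}\le t)\le e^{-t}.\tag{3}$$

Let $S=T\cup\{u,v\}$. Call a graph *good* if at least $t/2$ nodes outside $S$ have both a neighbor and a non-neighbor in $S$, and *bad* otherwise. Every graph with $L_{uv}>t-2$ is good. Goodness is constant on the $S$-classes of Lemma 7. In a good $S$-class, that lemma applies to all degree vectors on $S$ with the correct sum and with range at most $\delta+2$.

We first show that few realizations of $d'$ are bad. Choose a path $d=d^0,\dots,d^J=d'$ with $J\le k\delta$. Each step shifts one unit between two nodes of $T$ and keeps their entries in $[d_v,d_u]$. By (3) and Lemma 7(a), every $N(d^j)$ is positive. Let $\beta_j$ be the bad fraction of $\mathcal G(d^j)$, and put $t'=t/(8000k)\ge(\delta+1)k^{24}$. We claim that
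$$\beta_j\le9^je^{-t'}\le\xi .$$
The second inequality holds because $j\le k\delta$. The first holds for $j=0$ by (3).

Assume the claim for $j$, and let the next step involve nodes $a,b$. Lemma 7(c) gives $\Pr_{d^j}(L_{ab}\ge4000t')\ge1/2$. By Lemma 6, the event $L_{ab}\le t'$ has probability at most $e^{-t'}$ under both $d^j$ and $d^{j+1}$. In a trade class of $a,b$ with $L_{ab}>t'$, the counts (1) for the two sequences differ by a factor of at most 2. These trades preserve goodness. Hence $N(d^{j+1})\ge N(d^j)/4$ and $\beta_{j+1}\le8\beta_j+e^{-t'}$, which proves the claim.

By Lemma 7(b), the numbers of good realizations of $d$ and $d'$ agree within $e^{\pm\xi}$. The first assertion follows.

For the second, a transfer from $x$ to $y$ maps each bad realization of $d+e_x-e_y$ to a realization of $d$ with $L_{uv}\le t$. By (3), there are at most $ne^{-t}N(d)\le\xi N(d)$ such bad realizations. Applying Lemma 7(b) to the good ones gives
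$$N(d'+e_x-e_y)\ge e^{-\xi}\bigl(N(d+e_x-e_y)-\xi N(d)\bigr).$$
Now use $N(d')\le e^{3\xi}N(d)$ and $\theta_d(x,y)\le1$. ∎

## IV. Parallel Algorithm for the Uniform Model

The algorithm decides how the degree of each node is divided among three parts, and then solves the resulting subproblems independently. This requires:

- locating the nodes whose division is uncertain;
- summarizing their divisions in few bits;
- computing the weight of every summary in one round of recursive calls.

### A. Consecutive Partitioning

Let $|V|\ge3$, and sort $d$ in non-increasing order. Cut $V$ into consecutive parts $V_1,V_2,V_3$ whose sizes differ by at most one. A *profile* $s$ assigns to each node $v$ integers $s_v^1,s_v^2,s_v^3$ with sum $d_v$ and $0\le s_v^j\le|V_j\setminus\{v\}|$. In the profile of a graph, $s_v^j$ is the number of neighbors of $v$ in $V_j$. Such a profile is *balanced*: $\sum_{v\in V_i}s_v^j=\sum_{v\in V_j}s_v^i$ for all $i,j$.

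A balanced profile defines six *subinstances* $d^{ij}=d^{ji}$. We set $d^{ii}=(s_v^i)_{v\in V_i}$. For $i<j$, the sequence $d^{ij}$ lives on $V_i\cup V_j$ and is given by
$$d^{ij}_v=s_v^j+|V_i|-1\quad(v\in V_i),\qquad d^{ij}_v=s_v^i\quad(v\in V_j).\tag{4}$$
The degree sums of the two sides differ by $|V_i|(|V_i|-1)$. This forces $V_i$ to be a clique and $V_j$ to be independent. So the realizations of (4) correspond exactly to the bipartite graphs with the required degrees. The same encoding reduces every bipartite input to our problem.

The number of graphs with balanced profile $s$ is therefore
$$w(s)=\prod_{i\le j}N(d^{ij}).$$
Each subinstance has at most $4|V|/5$ nodes.

The *greedy triple* of a node places as many of its neighbors as possible in $V_1$, then in $V_2$, and the rest in $V_3$. A *plan* is a family of at most $Q$ disjoint intervals of $V$, each inside one part. A profile *follows* the plan if every node outside the intervals has its greedy triple.

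**Theorem 2.** *For every graphical $d$ there is a plan with the following property. With probability at least $1-e^{-\lambda/2}$, the profile $s$ of a uniform realization follows the plan, and*
$$\theta_{d^{ij}}(u,v)\ge1-\eta$$
*whenever $u,v$ lie in one interval $A\subseteq V_i$ of the plan and $s_u^j-s_v^j\ge h$.*

*Proof.* Apply Lemma 8 to $H=V_1$ and to $H=V_1\cup V_2$. Cut the union of the two interval families at all their endpoints and at the boundaries of the parts. This gives $O(\lambda h)\le Q$ intervals, which form the plan. Except with probability $O(n^4\xi)$, the profile follows the plan, and
$$L_{uv}\ge10^{-5}h\,|d_u-d_v|$$
for all $u,v$ in a common interval.

Fix such a pair. Let $L^j$ count the nodes of $V_j\setminus\{u,v\}$ adjacent to exactly one of them. Given the trade class, $s_u^j-s_v^j$ is a sum of $L^j$ signs, drawn without replacement from $L_{uv}$ signs with total $d_u-d_v$. By Hoeffding's inequality [19], it is within $\sqrt{2\lambda L^j}$ of its mean, except with probability $2\xi$. So there is an event $B$ of probability $O(n^4\xi)$, outside which the profile follows the plan and
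$$|s_u^j-s_v^j|\le10^5L^j/h+\sqrt{2\lambda L^j}$$
for all such $u,v$ and all $j$.

If $\delta=s_u^j-s_v^j\ge h$, this inequality forces $L^j\ge\delta h/(8\lambda)$. Hence
$$\frac{2(\delta+1)}{L^j+\delta+2}\le\frac{32\lambda}{h}\le\frac\eta2 .$$

By Markov's inequality, $\Pr(B\mid s)\le\eta/2$ except with probability $O(n^4\xi/\eta)\le e^{-\lambda/2}$. Any such $s$ follows the plan. Given $s$, the induced realization of $d^{ij}$ is uniform, and its value of $L_{uv}$ is $L^j$. Formula (2) gives $\theta_{d^{ij}}(u,v)\ge1-\eta/2-\eta/2$. ∎

The algorithm does not know this plan. It tries all plans, and uses Theorem 1 to ensure that none can overcount by more than a small error.

### B. Summarizing a Profile

**Compressing a multiset.** Let $M$ be a multiset of integers in $[0,n]$ with more than $h$ distinct values. Take the $k-2$ smallest of its values that lie strictly between its minimum and maximum. They have $2^{k-2}>(kn^\lambda)^{\lambda+1}$ subsets, so two subsets have the same size and the same first $\lambda$ power sums. Removing their intersection gives disjoint nonempty sets $R,R'$ with this property. Take the lexicographically first such pair.

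Replace one copy of each value of $R$ by one copy of each value of $R'$, as many times as possible. This removes a value and introduces no new one. Procedure COMPRESS repeats this step until at most $h$ distinct values remain.

**Summaries.** Fix a plan, and build a balanced binary tree on each interval $A$. A leaf $v$ holds the three multisets $\{s_v^1\},\{s_v^2\},\{s_v^3\}$. An inner tree node merges and compresses the multisets of its children, separately for each $j$. The *summary* $\sigma$ of a profile that follows the plan is the list of multisets at the roots. There are at most $(n+1)^{6hQ}$ summaries. A summary determines whether its profiles are balanced.

For balanced $\sigma$, replace the values $(s_v^j)_{v\in A}$ in each subinstance by the corresponding root multiset. This gives a *compressed subinstance* $\hat d^{ij}$, which the plan and $\sigma$ determine up to relabeling.

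If the values $(s_v^j)_{v\in A}$ have range less than $h$, they are never changed. Otherwise, choose one node with the largest value and one with the smallest, and call them an *anchor pair* of that subinstance. COMPRESS never touches an anchor, and each single replacement of $R$ by $R'$ is a move anchored at this pair. The shift in (4) preserves equality of power sums. A merge takes at most $h$ steps of at most $n$ replacements each. Thus **$d^{ij}$ and $\hat d^{ij}$ are joined by at most $hn^2$ moves.**

**Counting profiles in parallel.** For each tree node and each triple of multisets, we count the assignments to the leaves below that produce this triple. The table of a tree node is a sum of products of entries of its children's tables. Multiplying over the roots gives the number $c(\sigma)$ of profiles with summary $\sigma$.

### C. Counting and Generating

Algorithm 1 gives both procedures. We write $\tilde N(d)$ for the integer returned by COUNT. All ties are broken by a fixed rule.

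**Algorithm 1: Parallel counting and generation**

```
procedure COUNT(d)
   if some entry of d is outside [0, |V|-1], return 0
   if |V| <= 2, return N(d)
   sort d and form V1, V2, V3
   for all plans in parallel
      compute c(σ) for all summaries σ
      for all balanced σ with c(σ) > 0 in parallel
         call COUNT, all at once, on the six compressed subinstances f
            and on f + e_u - e_v for each anchor pair (u,v) of each f
         if Ñ(f + e_u - e_v) >= (1 - 2η) Ñ(f) for all these pairs
            then W(σ) <- product of the six values Ñ(f)
            else W(σ) <- 0
      Z(plan) <- sum of c(σ) W(σ) over these σ
   return the largest Z(plan)

procedure GENERATE(d)
   if |V| <= 2, return the unique realization
   run COUNT(d) and take the maximizing plan
   draw σ with probability c(σ) W(σ) / Ñ(d)
   draw a uniform profile s with summary σ by descending the tables
   call GENERATE in parallel on the six uncompressed subinstances of s
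   delete the cliques added in (4) and return the union
```

**Theorem 3.** *For every integer vector $d$ on at most $n$ nodes, COUNT returns $\tilde N(d)=e^{\pm\alpha}N(d)$, where $\alpha=e^{-\lambda/4}\le\ln(1+\varepsilon)$. It is deterministic and runs in time $\lambda^{O(1)}$ on $\exp(\lambda^{O(1)})$ processors.*

*Proof.* Put $\alpha_0=0$ and $\alpha_{r+1}=6\alpha_r+3e^{-\lambda/2}$. We show by induction that the error is $e^{\pm\alpha_r}$ on instances with at most $2(5/4)^r$ nodes. Only $r\le\log_{5/4}n$ is needed. For these values, $6^r\le n^9$ and $\alpha_r\le n^9e^{-\lambda/2}\le\alpha\le\eta/4$. The case $r=0$ is exact. Assume the claim for $r$.

*No plan overcounts.* Let $s$ have summary $\sigma$ with $W(\sigma)>0$. By induction, every $N(\hat d^{ij})$ is positive, and every anchor pair has
$$\theta_{\hat d^{ij}}\ge(1-2\eta)e^{-2\alpha_r}\ge1-3\eta .$$
Undo the moves one at a time. By Theorem 1, the anchor ratios fall by at most $5hn^2\xi\le\eta/2$ in total, so its hypothesis holds at every step. Therefore $N(d^{ij})=e^{\pm3hn^2\xi}N(\hat d^{ij})$, and
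$$W(\sigma)=e^{\pm(6\alpha_r+e^{-\lambda/2})}\,w(s).\tag{5}$$
Summing over these profiles gives $Z\le e^{\alpha_{r+1}}N(d)$ for every plan. This includes the case $N(d)=0$.

*One plan counts almost everything.* Let $N(d)>0$, and take the plan of Theorem 2. Let $s$ be the profile of a realization and satisfy the conclusion of that theorem. Apply Theorem 1 along the moves from $d^{ij}$ to $\hat d^{ij}$. It gives $N(\hat d^{ij})>0$ and anchor ratios of at least $1-3\eta/2$. The estimated ratios are then at least $1-2\eta$, so $W(\sigma)>0$ and (5) applies. These profiles account for at least a fraction $1-e^{-\lambda/2}$ of $\mathcal G(d)$. Hence $Z\ge e^{-\alpha_{r+1}}N(d)$.

*Resources.* There are at most $(n+1)^{2Q}$ plans, and all tables have $\exp(\lambda^{O(1)})$ entries. A step of COMPRESS tests at most $4^k$ pairs in parallel and updates the multiplicities at once. The trees have depth $O(\log n)$. All integers have $O(n^2)$ bits, so the sums, products and comparisons take time $\lambda^{O(1)}$.

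No recursive call waits for the result of another call at the same level. Each of the $O(\log n)$ levels therefore adds $\lambda^{O(1)}$ to the time and multiplies the processor count by $\exp(\lambda^{O(1)})$. ∎

**Theorem 4.** *For every graphical $d$, GENERATE returns a realization of $d$ in expected time $\log^{O(1)}(n/\varepsilon)$ on $\exp(\log^{O(1)}(n/\varepsilon))$ processors. Each realization $G$ has probability $p(G)\le(1+\varepsilon)/N(d)$, so the output is within total variation distance $\varepsilon$ of uniform. Given $G$, the rational number $p(G)$ can be computed with the same resources.*

*Proof.* By (5), every profile that can be drawn has $w(s)>0$. So all recursive inputs are graphical, and the output has degrees $d$. A profile is drawn with probability
$$\frac{W(\sigma)}{\tilde N(d)}\le e^{2\alpha}\,\frac{\prod_{i\le j}N(d^{ij})}{N(d)} .$$
A graph $G$ determines the profiles in all the recursive calls, of which there are at most $2n^9$. Thus $p(G)$ is the product of the probabilities of these profiles, which COUNT supplies. The upper bounds telescope to $e^{4n^9\alpha}/N(d)\le(1+\varepsilon)/N(d)$. The recursion has $O(\log n)$ levels, so Theorem 3 gives the resource bounds. ∎

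## V. Exactly Uniform Generation

GENERATE may give probability zero to some realizations, so plain rejection cannot make it uniform. We recover the missing probability from more accurate runs, which are rarely needed.

We use a theorem of Nacu and Peres [20]. Given a coin with unknown bias $y\in[0,1/4]$, one can simulate a coin of bias exactly $2y$ with $O(1)$ expected tosses, uniformly in $y$.

**Theorem 5.** *There is an algorithm that, for every graphical sequence on $n$ nodes, returns an exactly uniform realization in expected parallel time $\log^{O(1)}n$. For every $0<\varepsilon\le1/2$, with probability at least $1-\varepsilon$ it uses at most $\exp(\log^{O(1)}(n/\varepsilon))$ processors.*

*Proof.* Write $N=N(d)$. For $j\ge1$, let $p_j$ and $\tilde N_j$ come from Theorems 4 and 3 with accuracy $\varepsilon_j=2^{-j-4}$. Put $c_j=1/((1+\varepsilon_j)\tilde N_j)$, so that $(1-2\varepsilon_j)/N\le c_j\le1/N$. Define
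$$m_0=0,\qquad m_j(G)=\max_{1\le i\le j}\min\{p_i(G),c_i\},\qquad g_j=m_j-m_{j-1}.$$
Then $m_j\le1/N$ and $\sum_Gm_j(G)\ge1-3\varepsilon_j$. It follows that $\sum_jg_j(G)=1/N$ for every $G$. Also $0\le g_j\le p_j$, and $q_j=\sum_Gg_j(G)$ is at most $3\varepsilon_{j-1}$ for $j\ge2$.

A *trial* at level $j$ draws $G$ from $p_j$ and succeeds with probability $g_j(G)/p_j(G)$. A *batch* consists of $R=2^{j-1}$ parallel trials. It contains a success with probability $y=1-(1-q_j)^R$. For $j\ge2$ we have $y\le Rq_j\le1/4$, and the binomial series gives
$$Rq_j=\sum_{i\ge1}a_iy^i,\qquad a_i=\frac1{i!}\prod_{l=1}^{i-1}\Bigl(l-\frac1R\Bigr)\in[0,1].$$
This yields a coin of bias $Rq_j$. Choose $i\ge1$ with probability $2^{-i}$. Report heads if one coin of bias $a_i$ and $i$ coins of bias $2y$ all show heads. The expected number of batches is $O(1)$.

A *round* chooses $j$ with probability $2^{-j}$. If $j=1$, it makes one trial and outputs the graph on success. If $j\ge2$, it tosses the coin of bias $Rq_j$. On heads, it runs fresh batches and outputs the graph of the first successful trial. When $q_j>0$, this last step adds $Rq_j/y\le4/3$ batches in expectation. When $q_j=0$, it never occurs.

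A round outputs $G$ with probability
$$\sum_j2^{-j}\,2^{j-1}g_j(G)=\frac1{2N}.$$
We repeat rounds until there is an output, which is therefore uniform. The expected number of rounds is 2. A round takes expected time $\sum_j2^{-j}(j+\log n)^{O(1)}=\log^{O(1)}n$. A level above $j$ is ever used with probability at most $2^{1-j}$. Taking $j=\lceil\log_2(2/\varepsilon)\rceil$ gives the processor bound. ∎

## VI. Conclusion

Exact degree constraints do not force sequential generation. For every degree sequence, consecutive partitioning leaves only a short summary to be decided jointly, and the rest splits into independent subproblems. This gives polylogarithmic parallel time with quasi-polynomially many processors, for both simple and bipartite graphs. Whether polynomially many processors suffice for all sequences remains open.

## Appendix

### A. Concentration of the Trade Size

**Lemma 6.** *Let $N(d)>0$ and $t\ge\max\{\lambda,|d_u-d_v|\}$. Suppose that $\Pr_d(L_{uv}\ge4000t)\ge e^{-t}$. Then every $d'=d+j(e_u-e_v)$ with $j\in\mathbb Z$ and $|d'_u-d'_v|\le t$ satisfies $N(d')>0$ and $\Pr_{d'}(L_{uv}\le t)\le e^{-t}$.*

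*Proof.* Put $D=d_u+d_v$. Let $M_L$ count the trade classes with $L_{uv}=L$, with $\deg u+\deg v=D$, and with all other degrees as in $d$. Put $\Gamma(z)=\sum_LM_Lz^L$. All its exponents have the parity of $D$.

*A zero-free region.* The polynomial $\prod_{i<j}(1+x_ix_j)$ has no zero when all variables have positive real part. Differentiation and setting a variable to zero preserve this property, unless the result vanishes identically [14]. So the coefficient $P(x_u,x_v)$ of $\prod_{w\ne u,v}x_w^{d_w}$ has the property. By Hurwitz's theorem, so do its lowest and highest homogeneous parts.

The next step follows [15]. Fix nonzero $x,y$ with $|\arg x|,|\arg y|<\pi/4$. Write $P(\tau x,\tau y)=\tau^{D_0}g(\tau^2)$, where $D_0$ is the lowest total degree in $P$. Then $g(0)\ne0$, and taking $|\arg\tau|\le\pi/4$ shows that all zeros of $g$ have negative real part. By the Gauss–Lucas theorem, no derivative of $g$ of order at most $\deg g$ vanishes at 0. In particular, the part of $P$ of degree $D$ is nonzero at $(x,y)$:
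$$\sum_LM_L(x+y)^L(xy)^{(D-L)/2}\ne0 .$$

If $\operatorname{Re}z^2>2$, a solution $\omega$ of $\omega+1/\omega=z^2-2$ has positive real part. Taking $x=\sqrt\omega$ and $y=1/x$ gives $x+y=\pm z$, and hence $\Gamma(z)\ne0$.

*Tail bounds.* It follows that $\Gamma(z)=z^\kappa\prod_if_i(z^2-2)$, where $\kappa\in\{0,1\}$ and each $f_i$ has degree at most 2 and nonnegative coefficients. For such a factor and $b\ge a>0$, we have $(f_i'/f_i)(b)\le(b/a)(f_i'/f_i)(a)$.

Let $\pi_z$ be the law proportional to $M_Lz^L$. Its mean $\mu(z)=z\Gamma'(z)/\Gamma(z)$ is non-decreasing. For $z\ge3/2$,
$$\mu(2z)\le4\cdot\frac{4z^2-2}{z^2-2}\,\mu(z)\le112\,\mu(z).$$
Let $z\ge2$ and $\bar\mu=\mu(3z/4)$. Integrating $\mu$ against $d\ln z$ gives $\Gamma(3z/4)/\Gamma(z)\le(3/4)^{\bar\mu}$ and $\Gamma(3z/2)/\Gamma(z)\le(3/2)^{112\bar\mu}$. By Markov's inequality,
$$\pi_z(L\le\bar\mu/2)\le e^{-\bar\mu/7},\qquad\pi_z(L\ge113\bar\mu)\le(2/3)^{\bar\mu}.\tag{6}$$
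If $\bar\mu\ge30t$, the range between these two tails has probability at least $1/2$.

*Fixing the degree difference.* By (1), the law of $L_{uv}$ at degree difference $\delta$ is proportional to
$$\pi_z(L)\,(2/z)^L\,b_L,\qquad b_L=2^{-L}\binom L{(L+\delta)/2}\le1 .$$
For $|\delta|\le t$ and $L\ge15t$ in the support of $\pi_z$, the entropy bound for binomial coefficients gives $b_L\ge e^{-\delta^2/L}/(L+1)\ge2e^{-t}$.

Suppose that $\mu(3/2)<30t$. Since $\mu(z)\to\deg\Gamma\ge4000t$, some $z>2$ has $\bar\mu=30t$. The factor $(2/z)^L$ decreases in $L$, so (6) gives
$$\Pr\nolimits_d(L_{uv}\ge3390t)\le e^t(2/3)^{30t}<e^{-t}.$$
This contradicts the hypothesis. Hence $\mu(3/2)\ge30t$. Taking $z=2$ in (6) now gives $N(d')>0$ and $\Pr_{d'}(L_{uv}\le t)\le e^te^{-30t/7}\le e^{-t}$. ∎

### B. Degrees on a Small Set

Let $S\subseteq V$ and $2\le q=|S|\le k$. An *$S$-class* consists of all graphs with a given induced subgraph on $V\setminus S$, a given number of edges inside $S$, and a given number $c_w$ of neighbors in $S$ for each $w\notin S$.

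Fix a class, and let $\ell$ count the nodes with $0<c_w<q$. Let $X\in\mathbb Z^S$ be the degree vector on $S$ of a uniform member. Its coordinate sum is constant. Call $r\in\mathbb Z^S$ *central* if it has this sum and $\max r-\min r\le\ell/k^{26}$.

**Lemma 7.** *Let $\ell\ge k^{26}$, and let $r,r'$ be central.*

(a) $\Pr(X=r)\ge e^{-\ell/k^2}$.

(b) *If $r,r'$ have the same first $\lambda$ power sums, then $\Pr(X=r')=e^{\pm\xi}\Pr(X=r)$.*

(c) *For distinct $a,b\in S$, we have $\Pr(L_{ab}\ge\ell/k\mid X=r)\ge3/4$.*

*Proof.* Write $X-\mathbb EX=Y_0+\dots+Y_\ell$, with independent centered terms. Here $Y_0$ comes from the edges inside $S$. Each other term is the centered indicator of a uniform subset of $S$ of a fixed size $c\in[1,q-1]$. Every term is exchangeable, has norm at most $k^2$, and lies in $U=\{z\in\mathbb C^S:\sum_iz_i=0\}$. Dot products below are bilinear, and derivatives are taken within $U$.

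*The saddle point.* On $|z|\le1/(2k^2)$, the function
$$K(z)=\frac1\ell\sum_{j=0}^{\ell}\log\mathbb Ee^{z\cdot Y_j}$$
is holomorphic and symmetric, with $|K|\le4$, $K(0)=0$ and $\nabla K(0)=0$. By exchangeability, $\nabla^2K(0)=\nu I$. A subset term has covariance $\frac{c(q-c)}{q(q-1)}I$ on $U$, so $1/k\le\nu\le2$.

Cauchy's estimate bounds the third derivative by $4(12k^2)^3\le k^7$ on $|z|\le1/(4k^2)$. With $\rho=k^{-10}$, this gives
$$\|\nabla^2K(z)-\nu I\|\le2\nu/k^2\qquad(|z|\le2\rho).\tag{7}$$
For $x\in U$ with $|x|<\rho/(2k)$, the map $z\mapsto z-(\nabla K(z)-x)/\nu$ is therefore a contraction of the ball $|z|\le\rho$. Its fixed point $\tau=\tau(x)$ solves $\nabla K(\tau)=x$. It is holomorphic in $x$, commutes with permutations of coordinates, and is real for real $x$.

Integrating over real $\phi\in U$, define
$$J(x)=\int_{|\phi|\le\rho}e^{\ell\,(K(\tau+i\phi)-K(\tau)-i\,x\cdot\phi)}\,d\phi,\qquad J_0=\Bigl(\frac{2\pi}{\ell\nu}\Bigr)^{(q-1)/2}.$$
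By (7), the exponent is $-\frac12\ell\nu|\phi|^2(1+\zeta)$ with $|\zeta|\le2/k^2$. Compare with the Gaussian integral $J_0$, and bound the Gaussian tail by Chebyshev's inequality. This gives
$$|J(x)/J_0-1|\le(1-2/k^2)^{-k/2}-1+\frac{k}{\ell\nu\rho^2}\le\frac12 .$$
Hence
$$F(x)=\ell\bigl(K(\tau)-x\cdot\tau\bigr)+\log\bigl(J(x)/J_0\bigr)$$
is holomorphic and symmetric on $|x|<\rho/(2k)$, and $|F|\le3\ell\rho^2+1\le n$.

*Fourier inversion.* For central $r$, put $x=(r-\mathbb EX)/\ell$. Every coordinate of $\mathbb EX$ equals the mean of $r$, so $|x|\le k^{-25}$. The probability $\Pr(X=r)$ is the average of $\mathbb Ee^{(\tau+i\phi)\cdot(X-r)}$ over the torus dual to $\mathbb Z^S\cap U$. This torus has volume $(2\pi)^{q-1}/\sqrt q$. The ball $|\phi|\le\rho$ contributes $Ce^{F(x)}$, where
$$C=\sqrt q\,(2\pi\ell\nu)^{-(q-1)/2}\ge e^{-k^2}.$$

Outside the ball, some two coordinates $\phi_a,\phi_b$ are at circular distance $\psi\ge\rho/\sqrt k$. Tilt each subset term by $e^{\tau\cdot Y_j}$, which changes its probabilities by a factor of at most 2. Before the tilt, it contains exactly one of $a,b$ with probability
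$$\frac{2c(q-c)}{q(q-1)}\ge\frac2k,\tag{8}$$
so it does so with probability at least $1/k$ afterwards. Given this event and the other coordinates, each of $a,b$ has probability in $[1/3,2/3]$. The tilted characteristic function of the term thus has modulus at most $1-\psi^2/(25k)\le\exp(-k^{-23})$.

The product over the $\ell$ subset terms is at most $e^{-k^3}$. Therefore
$$\Pr(X=r)=C\,e^{F(x)}(1+\gamma),\qquad|\gamma|\le2e^{k^2-k^3}\le e^{-k}.\tag{9}$$

*Conclusions.* Part (a) follows from (9) and the bounds on $C$ and $F$.

For (b), the function $z\mapsto F(zx)$ is holomorphic and bounded by $n$ on $|z|\le k$. So $F(x)$ is within $nk^{-\lambda}$ of the Taylor polynomial of $F$ of total degree $\lambda$. Substituting $x=(r-\operatorname{mean}(r)\mathbf 1)/\ell$ gives a symmetric polynomial in $r$ of degree at most $\lambda$. Such a polynomial is a function of the first $\lambda$ power sums. By (9), the two log-probabilities differ by at most $2nk^{-\lambda}+4e^{-k}\le\xi$.

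For (c), (8) and the Chernoff bound give $\Pr(L_{ab}<\ell/k)\le e^{-\ell/(4k)}$. Dividing by the bound in (a) leaves less than $1/4$. ∎

### C. The Nodes That Interact Across a Cut

**Lemma 8.** *Let $d$ be graphical and non-increasing, and let $H$ consist of the first $p$ nodes. There is a family of $O(\lambda h)$ disjoint intervals, depending only on $d$, $p$ and $\lambda$, such that with probability $1-O(n^4\xi)$:*

(i) *every node $v$ outside the intervals has $\min\{d_v,|H\setminus\{v\}|\}$ neighbors in $H$;*

(ii) *$L_{uv}\ge10^{-5}h\,|d_u-d_v|$ for all distinct $u,v$ in a common interval.*

*Proof.* First consider the nodes of degree greater than $p$, if there are any. Let $z$ be the last of them, and make $\{z\}$ an interval. For $v<z$, put
$$f(v)=N(d+e_v-e_z)/N(d).$$
By monotonicity, $f$ is non-decreasing and at most 1. Split the nodes with $f(v)\ge\xi$ into at most $\lambda h+1$ intervals, on each of which $f$ varies by a factor of at most $e^{1/h}$.

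For (i), suppose that $w<z$ has a non-neighbor $x\in H\setminus\{w\}$. Since $d_z>p$, the node $z$ has a neighbor $y\notin H$. Add the edge $wx$ and delete the edge $zy$. In the new graph,
$$\deg x-\deg y=d_x-d_y+2-\mathbf 1_{x=z}-\mathbf 1_{y=w}.$$
This is positive, because $x<y$ and $w<z$ exclude having both $x=z$ and $y=w$. A transfer from $x$ to $y$ now gives a realization of $d+e_w-e_z$. Each realization arises at most $n^3$ times. So $w$ has a non-neighbor in $H\setminus\{w\}$ with probability at most $n^3f(w)$. A union bound over the nodes with $f(w)<\xi$ proves (i) in this range.

For (ii), let $u<v<z$ lie in one interval, with $\delta=d_u-d_v\ge1$. Put $d^*=d+e_v-e_z$ and $t=10^{-5}h\delta$. Then $\theta_{d^*}(u,v)=f(u)/f(v)\ge1-1/h$. By (2),
$$\mathbb E_{d^*}\left[\frac{2\delta}{L_{uv}+\delta+1}\right]\le\frac1h .$$
When $L_{uv}<4000t+2$, this fraction is at least $40/h$. So at least half of $\mathcal G(d^*)$ has $L_{uv}\ge4000t+2$. A transfer from $v$ to $z$ gives
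$$\Pr\nolimits_d(L_{uv}\ge4000t)\ge\frac{f(v)}{2n}\ge\frac{\xi}{2n}\ge e^{-t}.$$
Lemma 6 yields $\Pr_d(L_{uv}\le t)\le e^{-t}\le\xi$, and a union bound proves (ii) in this range.

For the nodes of degree less than $p-1$, apply the same argument to the complement graph, with the order reversed and the prefix $V\setminus H$. Their degrees in the complement exceed $|V\setminus H|$, and complementation preserves every $L_{uv}$. Those left outside the intervals have all their neighbors in $H$, as (i) requires.

The remaining nodes have degree $p-1$ or $p$. They form at most two intervals of constant degree, for which (ii) is trivial. ∎
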